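# Spanning-Tree Bounds for Nonlinear Network Flow Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a feasible load an interdiction can destroy in a passive potential-based network with a power law of order $r\ge1$. The answer is governed by a linear network for every $r$. If all nodes share one potential interval and there are no flow bounds, the fraction of the load that survives uniform load shedding is at least the weighted fraction of spanning trees that survive. For general bounds, the estimate of the load shed holds with an explicit factor that is asymptotically optimal, and it yields globally valid linear interdiction cuts. For a common interval without flow bounds, we also prove a converse on every network. In the worst case over all feasible loads, the uniform load shed of an attack on $K$ arcs equals the fraction of destroyed spanning trees up to a factor $O_r(K)$. For a single arc of vanishing importance, we determine the optimal factor. For gas networks, it is the lemniscate constant $2.622\ldots$

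*2020 Mathematics Subject Classification.* 90C35, 90C26, 31C20.

*Key words and phrases.* Interdiction games, potential-based flows, random spanning trees, effective resistance.

## 1. Introduction

In network flow interdiction, a leader removes arcs and a follower sheds load until the remaining network can be operated. Schmidt and Thürauf [13] study this game for potential-based flows, which model gas, water, and DC power networks. Their exact method assumes that the interdicted network stays connected. Its upper bounds come from a *uniform follower*, who has to scale all loads by the same factor.

Two of their observations motivate this paper. First, an interdicted arc can cause more load shed than it carried. This invalidates the flow-based cuts used in [1, 12]. Second, the uniform follower always saves a positive fraction of the load if the network stays connected [13, Corollary 1]. Their estimate of this fraction [13, Lemma 13] does not depend on the attack and tends to zero as the total load grows. We thus ask the following question.

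*Given only that the load was feasible before the attack, which fraction of it survives?*

Connectivity means that at least one spanning tree survives. We show that the answer is obtained by counting how many do. Give an arc with resistance $\Lambda_a$ the weight $\Lambda_a^{-1/r}$, and let $\beta(x)$ be the weighted fraction of spanning trees destroyed by the interdiction $x$. We prove the following for $r\geq1$.

1. **Upper bound.** The relative load shed of a previously feasible load is at most $\rho\beta(x)$, even for the uniform follower (Theorem 5). The factor $\rho$ compares the largest potential drop along one arc with the width of the bounds. It equals one for a common potential interval without flow bounds. We also obtain valid linear cuts for the complete model of [13] (Corollary 6).
2. **Converse.** Consider a common interval, no flow bounds, and the worst feasible load, where any node may be an entry or an exit. For every attack $x$ on $K$ arcs, the uniform follower sheds at least the fraction $\beta(x)/(4W_rK)$ (Theorem 8). Here, $W_r$ is the minimal Riesz energy of an interval. For single arcs with $\beta(x)\to0$, the optimal factor is exactly $W_r$ (Theorem 9).
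3. **Consequences.** In the same setting, uniform shedding overestimates the worst-case damage of an arc by a factor of at most $(|V|-1)^{1-1/r}$, which is sharp for even $|V|$. Moreover, edge connectivity determines the robustness achievable by pipe sizing up to a factor of two (Section 6).

The closest earlier work concerns $r=1$. Guo et al. [7] express line outage distribution factors through spanning trees and forests, and resistance distances are used for outage analysis in [14]. For $r=1$ and one arc, our upper bound follows easily from these formulas. Valid and heuristic cut coefficients for power networks are compared in [15].

For nonlinear networks, failures have been assessed by linearizing at an operating point [18]. That linearization depends on the load and gives an approximation. Our linear network does not depend on the load and gives a bound. The weights $\Lambda_a^{-1/r}$ also occur in the design inequalities of Börner et al. [4]. These are necessary conditions for feasibility, whereas upper bounds on the load shed require sufficient ones. We are not aware of an earlier spanning-tree bound, or of a converse, for any $r>1$.

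Section 2 states the model and collects classical facts. Section 3 gives an example that shows what a valid bound has to contain. We prove the upper bounds in Section 4 and their sharpness in Section 5. Section 6 derives the consequences, and Section 7 lists open questions.

## 2. Problem Statement and Preliminary Results

Let $G=(V,A)$ be a weakly connected directed graph with $n\ge2$ nodes. Parallel arcs are allowed, but loops are not. For $a=(u,v)$ and $\pi\in\mathbb R^V$, we write
$$\chi_a=\mathbb 1_u-\mathbb 1_v,\qquad \Delta_a\pi=\pi_u-\pi_v,\qquad \operatorname{osc}\pi=\max_i\pi_i-\min_i\pi_i.$$
Flows and potentials are coupled by $\Delta_a\pi=\Lambda_a\varphi(q_a)$ with $\Lambda_a>0$. They are subject to $\pi_u^-\le\pi_u\le\pi_u^+$ and $q_a^-\le q_a\le q_a^+$. The following assumption holds throughout.

**Assumption 1.** *We have $\varphi(q)=\operatorname{sgn}(q)|q|^r$ with $r\ge1$. The potential intervals intersect in $[\underline\pi,\bar\pi]$ with $\underline\pi<\bar\pi$, and $q_a^-<0<q_a^+$ for all $a\in A$. Infinite flow bounds are allowed.*

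This covers DC power ($r=1$), water ($r=1.852$), and gas ($r=2$). We set
$$g=\varphi^{-1},\qquad s=1-1/r,\qquad c_a=\Lambda_a^{-1/r},$$
so that $q_a=c_ag(\Delta_a\pi)$ and $g'(y)=|y|^{-s}/r$. The *width* of the bounds is
$$w=\min\Big\{\bar\pi-\underline\pi,\ \min_{a\in A}\Lambda_a\varphi\big(\min\{-q_a^-,q_a^+\}\big)\Big\}>0 .$$

Loads are signed, with positive values at entries and negative values at exits. On an arc set $B\subseteq A$, the potentials $\pi$ induce the load
$$\ell_B(\pi)=\sum_{a\in B}c_a\,g(\Delta_a\pi)\,\chi_a .$$
A load is *feasible in $(V,B)$* if it equals $\ell_B(\pi)$ for some $\pi$ that satisfies the potential bounds and the flow bounds on $B$. Let $\Phi(y)=\int_0^yg$.

**Lemma 1** (see [3, 6]). *Let $(V,B)$ be connected and let $\ell$ be balanced, i.e., $\sum_v\ell_v=0$. The solutions of $\ell_B(\pi)=\ell$ are the minimizers of $\sum_{a\in B}c_a\Phi(\Delta_a\pi)-\ell^\top\pi$. They exist and are unique up to a constant shift. Moreover, $\ell_B(\mu^r\pi)=\mu\,\ell_B(\pi)$ for $\mu\ge0$.*

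An interdiction $x\in\{0,1\}^A$ leaves the graph $G(x)=(V,A(x))$ with $A(x)=\{a:x_a=0\}$. Fix a balanced load $\ell\neq0$ with total withdrawal $Q$. The *flexible follower* may reduce every injection and withdrawal, and may increase injections within given limits. We denote by $\psi(x)$ the smallest total reduction of the withdrawals that leads to a feasible load in $G(x)$. The *uniform follower* computes
$$\lambda(x)=\min\{\lambda\in[0,1]:(1-\lambda)\ell\text{ is feasible in }G(x)\}.$$
These are the followers of Problems (3) and (11) in [13]. Clearly, $\psi(x)\le Q\lambda(x)$.

We now turn to linear networks. For a connected graph $(V,B)$ with positive weights $k$, let $L^k_B=\sum_{a\in B}k_a\chi_a\chi_a^\top$. The effective resistance is $R^k_B(u,v)=p_u-p_v$, where $L^k_Bp=\mathbb 1_u-\mathbb 1_v$. For an arc $a=(u,v)$, which need not lie in $B$, we write $R^k_B(a)$. We omit the superscript if $k=c$. The weight of a forest is the product of its arc weights.

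**Lemma 2** (see [10, Chapters 2 and 4]). *In a connected graph with positive weights, the following holds.*

*(i) The vector $p$ above is maximal at $u$ and minimal at $v$.*

*(ii) The effective resistance is the minimum of $\sum_af_a^2/k_a$ over all unit $u$–$v$ flows. Its inverse is the minimum of the energy $\sum_ak_a(\Delta_ap)^2$ subject to $p_u-p_v=1$. In particular, the resistance does not increase if weights increase or arcs are added.*

*(iii) The effective resistance is the total weight of the two-component spanning forests that separate $u$ from $v$, divided by the total weight of the spanning trees.*

*(iv) For $U\subseteq V$, there is a connected weighted graph on $U$ whose energy at $p\in\mathbb R^U$ is the smallest energy of an extension of $p$ to $V$. It has the same effective resistances on $U$.*

Nonlinear and linear networks are linked by the standard secant identity
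$$\ell_B(\pi+e)-\ell_B(\pi)=L_B^k\,e,\qquad k_a=c_a\frac{g(\Delta_a\pi+\Delta_ae)-g(\Delta_a\pi)}{\Delta_ae}>0. \tag{1}$$
If $\Delta_ae=0$, the weight $k_a>0$ can be chosen freely.

Let $T(B)$ be the total $c$-weight of the spanning trees of $(V,B)$. We define
$$\beta(x)=1-\frac{T(A(x))}{T(A)},\qquad \tau_a=c_aR_A(a),\qquad \kappa(x)=\sum_{a\in A}c_aR_{A(x)}(a)\,x_a,$$
where $\kappa(x)$ requires that $G(x)$ is connected. Draw a spanning tree of $G$ with probability proportional to its weight. Then $\beta(x)$ is the probability that the tree is hit by $x$. By Lemma 2(iii), $\tau_a$ is the probability that it contains $a$. This gives Foster's identity $\sum_a\tau_a=n-1$.

By the same lemma, $\kappa(x)T(A(x))$ is the weight of the trees with exactly one interdicted arc. Hence, for connected $G(x)$,
$$1+\kappa(x)\le\frac{T(A)}{T(A(x))},\qquad \frac{\kappa(x)}{1+\kappa(x)}\le\beta(x)\le\sum_{a\in A}\tau_ax_a\le\kappa(x). \tag{2}$$
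The last two inequalities are the union bound and Lemma 2(ii). If $x$ interdicts only the arc $a$, then $\tau_a=\kappa(x)/(1+\kappa(x))$.

## 3. Why Flows Do Not Measure the Damage

Fix $\rho_0\ge1$ and an integer $L\ge2$. Consider two paths $u_{-L},\dots,u_L$ and $v_{-L},\dots,v_L$ whose arcs have $\Lambda_a=1$. They share only the entry $u_{-L}=v_{-L}$ and the exit $u_L=v_L$, and we set $Q=2$. A node $z$ subdivides $(v_0,v_1)$ into arcs with resistances $1/\rho_0$ and $1-1/\rho_0$, where $z=v_1$ if $\rho_0=1$. Finally, we add a chord $a=(u_0,v_1)$ with $c_a=\varepsilon$.

The chord carries the flow $y=\varepsilon+O(\varepsilon^2)$. If $1+\alpha$ units enter the first path, then
$$L(1+\alpha)^r+L(1+\alpha-y)^r=(L+1)(1-\alpha)^r+(L-1)(1-\alpha+y)^r .$$
Thus, $\alpha=\frac{2L-1}{4L}\varepsilon+O(\varepsilon^2)$ and
$$\pi_{u_0}-\pi_z=\frac1{\rho_0}-r\Big(2L+\frac1{\rho_0}\Big)\alpha+O(\varepsilon^2).$$
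We give $u_0$ and $z$ the potential interval $[\pi_z,\pi_{u_0}]$, all other nodes very wide intervals, and the arcs no flow bounds. The load is then feasible and $w=\pi_{u_0}-\pi_z$.

Without the chord, the load $\mu\ell$ produces the difference $\mu^r/\rho_0$ between $u_0$ and $z$. Since there are only two terminals, both followers coincide. Interdicting the chord thus gives
$$\frac{\psi(x)}Q=1-(\rho_0w)^{1/r}=\frac{(2L\rho_0+1)(2L-1)}{4L}\,\varepsilon+O(\varepsilon^2). \tag{3}$$
The load shed is about $2\rho_0L$ times the interdicted flow. The factor $L$ is a *linear* effective resistance, regardless of $r$. Indeed, the rest of the network has linear effective resistance $L+O(1)$ between $u_0$ and $v_1$, so that $\tau_a\approx L\varepsilon$. The factor $\rho_0$ is, in the limit, the largest potential drop along an arc divided by $w$. We show next that these two factors bound the damage in every network.

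## 4. A Spanning-Tree Approach for Computing Valid Upper Bounds

We first bound the change of the potentials if the arc set changes and the load does not.

**Lemma 3.** *Let $B,B'\subseteq A$, let $(V,B')$ be connected, and let $\ell_{B'}(\pi')=\ell_B(\pi)$. Suppose that $\theta>0$ and $|\Delta_a\pi|\le\theta$ for all $a\in A$. Then*
$$\operatorname{osc}(\pi'-\pi)\le\theta\big((1+\kappa)^r-1\big)\quad\text{with}\quad\kappa=\sum_{a\in B\triangle B'}c_aR_{B'}(a).$$

*Proof.* By homogeneity, we may assume $\theta=1$. Let $e=\pi'-\pi$ and $E=\operatorname{osc}e$. We may assume $E>0$. The derivative $g'(y)$ is nonincreasing in $|y|$, and $g$ is concave on $[0,\infty)$. For $|y|\le1$ and $0<|h|\le E$, this gives
$$\frac{g(y+h)-g(y)}h\ge\frac{g(1+|h|)-1}{|h|}\ge\frac{g(1+E)-1}E=:\eta .$$
Thus, (1) holds on $B'$ with weights $k\ge\eta c$, and
$$L^k_{B'}e=\ell_B(\pi)-\ell_{B'}(\pi)=\sum_{a\in B\triangle B'}\pm\, c_ag(\Delta_a\pi)\chi_a .$$
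By Lemma 2(i), a solution of $L^k_{B'}p=\chi_a$ has oscillation $R^k_{B'}(a)$. By Lemma 2(ii), this is at most $R_{B'}(a)/\eta$. Superposition and $|g(\Delta_a\pi)|\le1$ yield $E\le\kappa/\eta$. This is the inequality $g(1+E)\le1+\kappa$. □

Next, we restore the bounds by scaling.

**Lemma 4.** *In the situation of Lemma 3, let $\theta=\rho w$ with $\rho\ge1$. Suppose that $\pi$ satisfies the potential bounds and that $q_a^-\le c_ag(\Delta_a\pi)\le q_a^+$ for all $a\in B'$. Then $\mu\,\ell_B(\pi)$ is feasible in $(V,B')$ for some $\mu\in(0,1]$ with $1-\mu\le\rho\kappa/(1+\kappa)$.*

*Proof.* We may assume $\kappa>0$. Let $Y=(1+\kappa)^r-1$. By Lemma 3, the vector $z=(\pi'-\pi)/(\rho Y)$ has oscillation at most $w$. After a shift of $\pi'$, it therefore satisfies all potential and flow bounds.

All these bounds are equivalent to linear inequalities in the potentials. Hence, the convex combination
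$$\frac{\pi+\rho Yz}{1+\rho Y}=\frac{\pi'}{1+\rho Y}$$
satisfies the potential bounds and the flow bounds on $B'$. It induces the load $\mu\,\ell_B(\pi)$ with $\mu=(1+\rho Y)^{-1/r}$. The function $f(y)=1-(1+y)^{-1/r}$ is concave with $f(0)=0$. Thus, $1-\mu=f(\rho Y)\le\rho f(Y)=\rho\kappa/(1+\kappa)$. □

For given potentials, we set
$$\rho(\pi)=\max\Big\{1,\ \max_{a\in A}|\Delta_a\pi|/w\Big\}.$$

**Theorem 5.** *Let the load $\ell$ be feasible in $G$ with potentials $\pi$, and let $\rho=\rho(\pi)$. Then every $x\in\{0,1\}^A$ satisfies*
$$\frac{\psi(x)}Q\le\lambda(x)\le\rho\,\beta(x)\le\rho\sum_{a\in A}\tau_ax_a .$$
*If $G(x)$ is connected, then even $\lambda(x)\le\rho\,\kappa(x)/(1+\kappa(x))$. In particular, if $\rho=1$, the load $\frac{T(A(x))}{T(A)}\,\ell$ is feasible in $G(x)$.*

*Proof.* If $G(x)$ is disconnected, then $\beta(x)=1$ and the claim is trivial. Otherwise, apply Lemma 4 with $B=A$ and $B'=A(x)$, and use (2). For the last statement, note that a feasible load can always be scaled down further, by taking a convex combination of its potentials with $\underline\pi\mathbb 1$. □

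We have $\rho=1$ for a common potential interval without flow bounds. More generally, this holds for arbitrary bounds as long as no single arc has a potential drop above $w$.

The theorem is asymptotically tight for every value of $\rho$, even for the flexible follower. In Section 3, we have $\rho\to\rho_0$ as $\varepsilon\to0$. By (3), the ratio $\psi(x)/(Q\rho\tau_a)$ tends to one if first $\varepsilon\to0$ and then $L\to\infty$.

A cutting-plane method needs a cut at every interdiction it visits. Such a cut also has to account for arcs that are restored.

**Corollary 6.** *Let $\ell$ be any balanced load and let $G(\tilde x)$ be connected. Let $\pi$ be the potentials of an optimal response of the flexible follower to $\tilde x$. Set $\delta_a=1$ if $c_ag(\Delta_a\pi)\notin[q_a^-,q_a^+]$ and*
$$\delta_a=\min\big\{1,\ \rho(\pi)\,c_aR_{A(\tilde x)}(a)\big\}$$
*otherwise. Then every $x\in\{0,1\}^A$ satisfies*
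$$\psi(x)\le\psi(\tilde x)+\big(Q-\psi(\tilde x)\big)\sum_{a\in A}\delta_a\,|x_a-\tilde x_a| . \tag{4}$$

*Proof.* Since $\psi(x)\le Q$, we may assume that the sum is less than one. Let $B=A(\tilde x)$ and $B'=A(x)$. Then $\pi$ satisfies the flow bounds on $B'$. The sum equals $\rho(\pi)(\gamma^-+\gamma^+)$, where $\gamma^-$ and $\gamma^+$ are the sums of $c_aR_B(a)$ over $B\setminus B'$ and $B'\setminus B$, respectively.

The union bound gives $p:=T(B\cap B')/T(B)\ge1-\gamma^->0$. In particular, $(V,B\cap B')$ is connected. Lemma 2(ii) and (iii) imply $R_{B'}\le R_{B\cap B'}\le R_B/p$. We apply the first inequality in (2) to the pair $B\cap B'\subseteq B$ and obtain, for the value $\kappa$ of Lemma 3,
$$1+\kappa\le1+\sum_{a\in B\setminus B'}c_aR_{B\cap B'}(a)+\frac{\gamma^+}p\le\frac{1+\gamma^+}p .$$
Thus, $\kappa/(1+\kappa)\le1-p+\gamma^+\le\gamma^-+\gamma^+$. We now scale the response to $\tilde x$ according to Lemma 4. The result is a response to $x$ whose load shed is at most the right-hand side of (4). □

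Inequality (4) is linear in $x$ and tight at $\tilde x$. Its coefficients require only the inversion of one Laplacian. If all admissible interdictions preserve connectivity, it therefore gives a finite and exact cutting-plane method. Setting all $\delta_a=1$ gives the generic cut of Laporte and Louveaux [8], which (4) dominates.

## 5. Sharpness of the Bounds

The example of Section 3 is one special network. We now show that spanning trees give the right order of magnitude on *every* network. In this and the next section, we use the following setting.

**Assumption 2.** *All nodes have the same potential interval, and there are no flow bounds.*

After scaling and shifting, the interval is $[0,1]$. The feasible loads of $G$ are then the vectors $\ell_A(\pi)$ with $\pi\in[0,1]^V$, and the signs of a load determine its entries and exits. Let $\lambda^*(x)$ and $\psi^*(x)$ be the suprema of $\lambda(x)$ and $\psi(x)/Q$ over all nonzero feasible loads. If only the arc $a$ is interdicted, we write $\lambda^*(a)$ and $\psi^*(a)$.

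If $G(x)$ is connected and $\ell_{A(x)}(\pi')=\ell$, then Lemma 1 gives
$$\lambda(x)=\max\big\{0,\ 1-(\operatorname{osc}\pi')^{-1/r}\big\}. \tag{5}$$

We need a classical fact from potential theory; see [5, Section 4.6]. Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $(y(1-y))^{(s-1)/2}$, and let
$$W=W_r=\frac{\Gamma\big(\frac1{2r}\big)\,\Gamma\big(2-\frac1r\big)}{\Gamma\big(1-\frac1{2r}\big)} .$$
Then $\int|y-z|^{-s}\,d\nu(y)=W$ for all $z\in[0,1]$. Moreover, $W$ is the minimum of $\iint|y-z|^{-s}\,d\mu\,d\mu$ over all probability measures $\mu$ on $[0,1]$. Since the first integral only decreases as $z$ moves away from $[0,1]$, we obtain
$$\int g'(y-z)\,d\nu(y)\le W/r\qquad\text{for all }z\in\mathbb R. \tag{6}$$
We have $W_1=1$, and $W_2=2.622\ldots$ is the lemniscate constant. The integral representation gives $W\ge1$. We also have $W\ge r/2$, because $\Gamma(\frac1{2r})=2r\,\Gamma(1+\frac1{2r})$, $\Gamma\ge0.88$ on $[1,2]$, and $\Gamma\le1.78$ on $[\frac12,1]$.

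### 5.1. Arbitrary Interdictions

An arc with a small potential drop absorbs additional flow almost for free. A bad load should therefore keep adjacent potentials apart. We construct one by drawing the potentials at random from $\nu$.

Let $H(y,h)=\Phi(y+h)-\Phi(y)-g(y)h\ge0$. For a connected graph $(V,B)$ and a balanced vector $d$, define
$$J_\pi(d)=\max_{e\in\mathbb R^V}\Big\{d^\top e-\sum_{b\in B}c_bH(\Delta_b\pi,\Delta_be)\Big\}.$$
By Lemma 1, the maximum is attained exactly if $\ell_B(\pi+e)=\ell_B(\pi)+d$.

**Lemma 7.** *Let $(V,B)$ be connected and $\emptyset\ne S\subsetneq U\subseteq V$. Let $C$ be the minimum of $\sum_{b\in B}c_b(\Delta_bh)^2$ over all $h$ that agree with $\mathbb 1_S$ on $U$. Let $d$ be balanced and supported on $U$, with $y:=\sum_{v\in S}d_v\ge0$. Then there is $\pi\in[0,1]^V$ that agrees with $\mathbb 1_S$ on $U$ and satisfies*
$$J_\pi(d)\ge\frac{r\,y^2}{2WC}.$$

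*Proof.* Let $h$ attain $C$, and set $e=zh$ with $z=ry/(WC)$. Let $\pi=\mathbb 1_S$ on $U$, and draw all other potentials independently from $\nu$. We claim that
$$\mathbb E\,H(\Delta_b\pi,\Delta_be)\le\frac W{2r}(\Delta_be)^2\qquad\text{for all }b\in B .$$
To see this, write
$$H(\Delta_b\pi,\Delta_be)=\int_0^{\Delta_be}\!\!\int_0^\xi g'(\Delta_b\pi+\zeta)\,d\zeta\,d\xi .$$
If $b$ has an end outside $U$, we condition on the other end and apply (6). If both ends lie in $S$ or both lie in $U\setminus S$, then $\Delta_be=0$. In the remaining case, $\Delta_b\pi=\pm1$ and $\Delta_be=z\Delta_b\pi$, so the integrand is at most $1/r\le W/r$.

Since $d^\top e=yz$, the expected objective value at $e$ is at least $yz-Wz^2C/(2r)=ry^2/(2WC)$. Some outcome $\pi$ attains at least this value. □

**Theorem 8.** *Let Assumption 2 hold, and let $x$ interdict $K\ge1$ arcs. Then*
$$\frac{\beta(x)}{4WK}\le\lambda^*(x)\le\beta(x).$$
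*For a single arc, $\tau_a/(2W)\le\lambda^*(a)\le\tau_a$.*

*Proof.* The upper bounds follow from Theorem 5. Suppose that $G(x)$ is disconnected, and let $\pi$ be the indicator vector of one component. The load $\ell_A(\pi)$ is not balanced on this component, so $\lambda^*(x)=1$.

Now let $G(x)$ be connected, $B=A(x)$, and $\kappa=\kappa(x)$. Let $U$ be the set of ends of the interdicted arcs, and set $m=|U|-1\le2K-1$. For $\emptyset\ne S\subsetneq U$, let $y_S$ be the total $c$-weight of the interdicted arcs between $S$ and $U\setminus S$. Let $C_S$ be the minimal energy from Lemma 7.

Consider the graph on $U$ from Lemma 2(iv). There, $C_S$ is the weight of the cut $S$. By Lemma 2(iii), there are coefficients $\omega_S\ge0$ with
$$R_B(i,j)=\sum_S\omega_S\,|\mathbb 1_S(i)-\mathbb 1_S(j)|\qquad\text{for all }i,j\in U .$$
Summing over the interdicted arcs gives $\sum_S\omega_Sy_S=\kappa$. Foster's identity for the graph on $U$ gives $\sum_S\omega_SC_S=m$. Hence, some $S$ satisfies $y_S/C_S\ge\kappa/m$.

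We apply Lemma 7 to this set and to $d=\ell_{A\setminus B}(\mathbb 1_S)$. The vector $d$ is nonnegative on $S$, nonpositive on $U\setminus S$, and its sum over $S$ is $y_S$. The resulting $\pi$ induces the feasible load $\ell_A(\pi)=\ell_B(\pi)+d$. Let $\pi'=\pi+e$ be the potentials of this load in $G(x)$. Since $H\geq0$,
$$\frac{r\,y_S^2}{2WC_S}\le J_\pi(d)\le d^\top e\le y_S\Big(\max_Se-\min_{U\setminus S}e\Big)\le y_S(\operatorname{osc}\pi'-1).$$
Thus, $\operatorname{osc}\pi'\ge1+Y$ with $Y=r\kappa/(2Wm)$. By (5) and Bernoulli's inequality,
$$\lambda^*(x)\ge1-\Big(1-\frac Y{1+Y}\Big)^{1/r}\ge\frac Y{r(1+Y)}=\frac\kappa{2Wm+r\kappa}.$$
The last term increases in $\kappa$, and $\kappa\ge\beta(x)$ by (2). Since $r\le2W$, it is at least $\beta(x)/(2Wm+2W)\ge\beta(x)/(4WK)$. For a single arc, we have $m=1$, and the term is at least $\kappa/(2W(1+\kappa))=\tau_a/(2W)$. □

The linear dependence on $K$ cannot be avoided. Take a star with $K$ leaves, each attached by two parallel arcs with weights $1$ and $\varepsilon$, and interdict the arcs of weight $\varepsilon$. All potential differences are multiplied by $(1+\varepsilon)^r$. Hence, $\lambda^*(x)=\varepsilon/(1+\varepsilon)$, whereas $\beta(x)=1-(1+\varepsilon)^{-K}\sim K\varepsilon$. For $K=1$, this example attains the upper bound.

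### 5.2. The Optimal Constant for a Single Arc

**Theorem 9.** *Let Assumption 2 hold. With the supremum taken over all networks and all their arcs,*
$$\lim_{\varepsilon\to0}\ \sup\Big\{\frac{\tau_a}{\lambda^*(a)}:\tau_a\le\varepsilon\Big\}=W_r .$$

For the inequality "$\ge$", we need networks in which no load does better than a random one. We superimpose many length scales and show that any choice of potentials looks locally homogeneous on most of them. This is the idea of coarse differentiation; see, e.g., [9].

*Proof. Step 1: The limit is at most $W$.* Let $a=(u,v)$ satisfy $\tau_a<1$. Set $B=A\setminus\{a\}$, $\kappa=c_aR_B(a)$, and $t=1/(1-\lambda^*(a))$. Fix $N\in\mathbb N$. Lemma 7 provides $\pi\in[0,1]^V$ with $\pi_u=1$, $\pi_v=0$, and
$$J_\pi(Nc_a\chi_a)\ge c_a\,\frac{r\kappa N^2}{2W}.$$

For $y\ge0$, let $\pi^y$ solve $\ell_B(\pi^y)=\ell_B(\pi)+y\chi_a$. By (1) and Lemma 2(i), the difference $\pi^{y'}-\pi^y$ is maximal at $u$ and minimal at $v$ whenever $y'>y$. Hence, $D(y):=\Delta_a\pi^y$ equals $\operatorname{osc}\pi^y$, is nondecreasing, and satisfies $D(0)=1$.

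In $G$, the potentials $\pi^y$ induce the load $\ell_B(\pi^{y'})$ with $y'=y+c_aD(y)^{1/r}\ge y+c_a$. After division by $D(y)^{1/r}$, this load is feasible in $G$. Now (5) gives $D(y+c_a)\le D(y')\le t^rD(y)$. Therefore, $D(jc_a)\le t^{rj}$ for all $j\in\mathbb N$.

Inserting the maximizer for $jc_a\chi_a$ into the problem for $(j-1)c_a\chi_a$ yields
$$J_\pi(jc_a\chi_a)-J_\pi((j-1)c_a\chi_a)\le c_a\big(D(jc_a)-1\big).$$
We sum over $j$, use $J_\pi(0)=0$, and obtain
$$\frac{r\kappa N^2}{2W}\le\sum_{j=1}^N\big(t^{rj}-1\big).$$
If $\tau_a\to0$, then $\lambda^*(a)\to0$ by Theorem 5. The right-hand side is then $(1+o(1))\,r\lambda^*(a)N(N+1)/2$, uniformly over all networks. Since $\tau_a\le\kappa$, the limit in the theorem is at most $W(1+1/N)$ for every $N$.

*Step 2: Reduction to a linear problem.* Fix $\eta>0$ and let $k(y,z)=(|y-z|+\eta)^{-s}$. Let $W^\eta$ be the minimum of $\iint k\,d\mu\,d\mu$ over the probability measures on $[0,1]$. Then $W^\eta\uparrow W$ as $\eta\downarrow0$. Indeed, a weak limit point of the minimizers has energy at most $\lim W^\eta$ for each of these kernels. By monotone convergence, the same holds for the kernel $|y-z|^{-s}$.

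Let $(V,B)$ be connected with two nodes $u,v$, and set $R=R_B(u,v)$. For $\pi\in[0,1]^V$, let $R^\pi$ be the effective resistance between $u$ and $v$ after the weight of every arc $(i,i')$ is multiplied by $k(\pi_i,\pi_{i'})$.

We add an arc $a=(u,v)$ with $c_a$ so small that $(1+c_aR)^r-1\le\eta$. By Lemma 3, interdicting $a$ changes any $\pi\in[0,1]^V$ by a vector $e$ with $\operatorname{osc}e\le\eta$. The difference quotients of $g$ in (1) are thus at least $k(\pi_i,\pi_{i'})/r$. This gives $\operatorname{osc}e\le rc_aR^\pi$, and (5) yields $\lambda^*(a)\le c_a\sup_\pi R^\pi$. On the other hand, $\tau_a\sim c_aR$ as $c_a\to0$. It thus suffices to construct networks with
$$R\big/\sup_\pi R^\pi\ge W^\eta-o(1). \tag{7}$$

*Step 3: The construction.* Let $L\ge3$ be an integer, $n_j=L^{2j}$, and $N=n_L$. For $0\le j\le L$, split the positions $1,\dots,N$ into consecutive *$j$-blocks* of length $n_j$. For $j<L$, a *$j$-link* is a pair $(P,P')$ of $j$-blocks in which $P'$ is the $L$-th block after $P$. The $j$-links form $L$ disjoint chains, and there are at most $N/n_j$ such links.

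For every $j$-link, join each position of $P$ to each position of $P'$ by an arc of weight $N/(L^2n_j^3)$. Then merge the first $N/L$ positions into $u$, merge the last $N/L$ positions into $v$, and delete loops. Since $Ln_j\le N/L$, every chain starts within $u$ and ends within $v$.

Consider the function that is $1$ on $u$, $0$ on $v$, and linear in between with slope at most $L/(N(L-2))$ in absolute value. An arc of a $j$-link spans at most $(L+1)n_j$ positions. Each $j$-link thus has energy at most $\frac{n_j}N\big(\frac{L+1}{L-2}\big)^2$. Lemma 2(ii) gives
$$R\ge\frac1L\Big(\frac{L-2}{L+1}\Big)^2. \tag{8}$$

*Step 4: Most links are homogeneous.* Fix $\pi\in[0,1]^V$, and give each position the potential of its node. Let $F_P\in L^2[0,1]$ be the empirical distribution function of the potentials in a block $P$. Let $\xi_j^2$ be the average of $\|F_P-F_{\hat P}\|^2$ over all $j$-blocks $P$, where $\hat P$ is the $(j+1)$-block containing $P$.

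The function $F_{\hat P}$ is the mean of the functions of its sub-blocks. Hence, $\xi_j^2$ is the difference of the averages of $\|F_P\|^2$ on the levels $j$ and $j+1$. It follows that $\sum_j\xi_j^2\le1$ and $\sum_j\xi_j\le\sqrt L$.

At most $N/(Ln_j)$ of the $j$-links join different $(j+1)$-blocks, and for these we use $\|F_P-F_{P'}\|\le1$. For the others, we use the triangle inequality through $F_{\hat P}$. Since every $j$-block lies in at most two $j$-links,
$$\sum_{j<L}\frac{n_j}N\sum_{j\text{-links}}\|F_P-F_{P'}\|\le\sum_{j<L}\Big(2\xi_j+\frac1L\Big)\le2\sqrt L+1. \tag{9}$$

*Step 5: A flow of small energy.* For blocks $P$ and $P'$, define
$$k_P(z)=\operatorname*{avg}_{i\in P}k(z,\pi_i),\qquad I_{PP'}=\operatorname*{avg}_{i\in P}k_{P'}(\pi_i),\qquad m_P(i)=\frac{k_P(\pi_i)}{I_{PP}} .$$
Then $I_{PP'}=I_{P'P}$, $I_{PP}\ge W^\eta$, and $m_P$ has average one on $P$. For a link $(P,P')$ and positions $i\in P$, $i'\in P'$, set
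$$\alpha(i)=m_P(i)-\frac{k_{P'}(\pi_i)}{I_{PP'}},\qquad\alpha'(i')=m_{P'}(i')-\frac{k_P(\pi_{i'})}{I_{PP'}},$$
$$f(i,i')=\frac{k(\pi_i,\pi_{i'})}{I_{PP'}}+\alpha(i)+\alpha'(i').$$
Both $\alpha$ and $\alpha'$ have average zero. Consequently, the average of $f$ over $i'$ is $m_P(i)$, and its average over $i$ is $m_{P'}(i')$.

On every $j$-link, we send the flow $f(i,i')/(L^2n_j^2)$ from $i$ to $i'$. Since $m_P$ depends only on $P$, flow is conserved along each chain. Each of the $L^2$ chains carries $1/L^2$ units, so we obtain a unit $u$–$v$ flow.

The kernel $k$ is Lipschitz continuous and lies between two positive constants. Integration by parts gives $\sup|k_P-k_{P'}|=O(\|F_P-F_{P'}\|)$. The same bound follows for $I_{PP'}-I_{PP}$, $I_{PP'}-I_{P'P'}$, $\alpha$, and $\alpha'$. All constants depend only on $\eta$ and $r$. Hence, for such a constant $M$,
$$\operatorname{avg}\frac{f^2}k=\frac1{I_{PP'}}+\operatorname{avg}\frac{(\alpha+\alpha')^2}k\le\frac1{W^\eta}+M\|F_P-F_{P'}\| .$$
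The energy of the flow on a $j$-link is $\frac{n_j}{L^2N}\operatorname{avg}(f^2/k)$. Lemma 2(ii) and (9) give
$$R^\pi\le\frac1L\Big(\frac1{W^\eta}+M\,\frac{2\sqrt L+1}L\Big)$$
for all $\pi\in[0,1]^V$. Together with (8), this proves (7) as $L\to\infty$. Letting $\eta\to0$ completes the proof. □

## 6. The Price of Uniform Shedding and Robust Pipe Sizing

To compare the two followers, we need the worst case of the flexible one. For an arc $a$, let
$$C_a=\min\Big\{\sum_{b\in A}c_b|\Delta_bp|^{1+1/r}:\Delta_ap=1\Big\},\qquad\sigma_a=\frac{c_a}{C_a}.$$
By the optimality conditions, a minimizer induces the load $C_a\chi_a$. Thus, $\sigma_a$ is the share of a nonlinear transport between the ends of $a$ that uses $a$ itself.

**Lemma 10.** *Under Assumption 2, we have $\psi^*(a)=\sigma_a$.*

*Proof.* The load $C_a\chi_a$ is feasible in $G$. Without $a$, at most $C_a-c_a$ units can be sent between its ends. Hence, $\psi^*(a)\ge\sigma_a$.

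For the converse, let $\ell=\ell_A(\pi)$ with $\pi\in[0,1]^V$ and flows $q$. We first use a comparison argument of the kind known for monotone networks [17]. Let $p$ minimize $\sum_{b\ne a}c_b\Phi(\Delta_bp)-\ell^\top p$ over $[0,1]^V$, and set $\ell'=\ell_{A\setminus\{a\}}(p)$. Flow can only leave a node with $p_v=1$ and only enter a node with $p_v=0$. The optimality conditions thus give
$$0\le\ell_v'\le\ell_v\ \text{ if }p_v=1,\qquad\ell_v\le\ell'_v\le0\ \text{ if }p_v=0,\qquad\ell'_v=\ell_v\ \text{ otherwise}.$$
Let $S=\{v:p_v>\pi_v\text{ or }p_v=1\}$. Then $\ell'$ is a feasible response with load shed $\sum_{v\in S}(\ell_v-\ell'_v)$. The vector $p-\pi$ is nonnegative on $S$ and nonpositive elsewhere. Every surviving arc therefore carries at least as much flow out of $S$ as before, and the load shed is at most $|q_a|$.

Assume $D=|\Delta_a\pi|>0$, and let $h$ be the truncation of $\pi$ to the interval between the potentials at the ends of $a$. Then
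$$QD\ge\ell^\top h=\sum_bq_b\Delta_bh\ge\sum_bc_b|\Delta_bh|^{1+1/r}\ge C_aD^{1+1/r}.$$
Hence, $|q_a|=c_aD^{1/r}\le\sigma_aQ$. □

In the worst case, the flexible follower is thus governed by the nonlinear network and the uniform follower by the linear one.

**Corollary 11.** *Under Assumption 2, every arc satisfies*
$$\psi^*(a)\le\lambda^*(a)\le(n-1)^{1-1/r}\,\psi^*(a).$$
*For every even $n$, the factor is best possible.*

*Proof.* Let $p$ minimize the linear energy subject to $\Delta_ap=1$. The linear flow $c_b\Delta_bp$ is acyclic and has value $1/R_A(a)$. Decompose it into paths $P$ with values $f_P$. Each path has at most $n-1$ arcs and total potential drop one. By concavity,
$$C_a\le\sum_Pf_P\sum_{b\in P}|\Delta_bp|^{1/r}\le\frac{(n-1)^{1-1/r}}{R_A(a)} .$$
Thus, $\lambda^*(a)\le\tau_a\le(n-1)^{1-1/r}\sigma_a$.

For sharpness, take a cycle of even length $n$ with $c_a=\varepsilon$ and all other weights equal to one. Then $\sigma_a\sim(n-1)^{1/r}\varepsilon$. Let the potentials alternate between $1$ and $0$. After $a$ is interdicted, the potential difference between its ends is
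$$\frac n2(1+\varepsilon)^r-\Big(\frac n2-1\Big)(1-\varepsilon)^r=1+r(n-1)\varepsilon+O(\varepsilon^2).$$
By (5), $\lambda^*(a)\ge(n-1)\varepsilon-O(\varepsilon^2)$. □

The same cycle shows that the condition $r\ge1$ is needed. For $r<1$, $n\geq 3$, and small $\varepsilon$, the load $C_a\chi_a$ loses the fraction $\sigma_a>\tau_a$.

Finally, we let a designer choose the resistances before the load and the attack are known.

**Corollary 12.** *Let Assumption 2 hold, let the undirected graph underlying $G$ have edge connectivity $k$, and let $1\le K<k$ be an integer. Then*
$$\frac Kk\le\inf_\Lambda\max_{\|x\|_1\le K}\psi^*(x)\le\inf_\Lambda\max_{\|x\|_1\le K}\lambda^*(x)\le\frac{2K}k .$$

*Proof.* Let $S$ define a cut with $k$ arcs. The load $\ell_A(\mathbb 1_S)$ has its entries in $S$ and its exits outside $S$, and $Q$ is the weight of the cut. An arc $b$ never carries more than $c_b$. Interdicting the $K$ heaviest arcs of the cut therefore sheds at least $KQ/k$.

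For the upper bound, double every arc. The resulting $2k$-edge-connected graph contains $k$ edge-disjoint spanning trees [11, 16]. Their average is a point of the spanning tree polytope of $G$ with all coordinates at most $2/k$. Every point in the relative interior of this polytope equals $(\tau_a)_{a\in A}$ for some positive weights $c$; see [2]. For each $\varepsilon>0$, we can thus achieve $\tau_a\le2/k+\varepsilon$ for all $a$. Set $\Lambda_a=c_a^{-r}$ and apply Theorem 5. □

## 7. Conclusion

We bounded the load shed in nonlinear potential-based networks by the fraction of destroyed spanning trees. This quantifies the connectivity assumption of [13] and provides valid coefficients for linear interdiction cuts. For a common potential interval without flow bounds and the worst feasible load, the bound describes the uniform follower on every network up to a factor $O_r(K)$.

Three questions remain. First, we did not test the cuts numerically. Since $\sum_a\tau_a=n-1$, most coefficients are close to one in networks with few cycles, so the cuts are most promising for meshed networks. Second, our converse allows every node to be a terminal, and the worst case for prescribed entries and exits is open. Third, we do not know whether $\tau_a\le W_r\lambda^*(a)$ holds for all arcs. We proved it with the factor $2W_r$ in general and with $W_r$ only in the limit $\tau_a\to0$.
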